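# The Price of Continuity in Converse Contraction Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawano and Bullo showed that an incremental input-to-state stability (ISS) type estimate with rate $b$ and overshoot $k$ yields a lower semicontinuous, input-independent Lyapunov function for the variational system, with the same $b$ and $k$. We determine what is lost, in the worst case, if this function must be continuous. With unbounded inputs, no loss of rate or overshoot suffices. For every $k>1$, we give a polynomial system on $\mathbb R^3$ with one additive input that has no continuous function of this kind, and a real-analytic planar system for which every such function is discontinuous at almost every state. With a compact convex input set, we construct a continuous, time-varying function with the same rate and overshoot $k^2$, and we show that $k^2$ is optimal. For time-invariant systems with compact inputs and $b<0$, the Dini condition on the modulus of continuity of the Jacobian is the exact threshold for avoiding this loss. We also find the optimal growth factors in discrete time.

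*Keywords:* contraction theory; incremental stability; converse Lyapunov theorems.

## 1 Introduction

A contraction argument bounds the distance between two trajectories by means of a Lyapunov function $V(t,x,\delta x)$ for the variational system [1,2]. We call such a function a *certificate*. The certificates used in practice, including Riemannian metrics and Finsler–Lyapunov functions, are continuous. A converse theorem therefore justifies the search for one only if it provides continuity.

For systems without inputs and with bounded Jacobian, continuous certificates are constructed in [3,4], with some loss in the constants. Kawano and Bullo [5] allow unbounded inputs and $C^1$ vector fields, and they preserve both the rate $b$ and the overshoot $k$. Their certificate is only lower semicontinuous. They remark that it becomes continuous after two concessions: the inputs are confined to a compact set, and the rate is relaxed. They do not decide whether a different construction could avoid either concession.

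This paper decides both questions. First, compactness cannot be dropped at any cost in rate and overshoot, even for polynomial systems with an additive input. For real-analytic systems, the unavoidable discontinuities can have full measure. Second, for compact inputs in continuous time, the rate need not be relaxed. The price of keeping it is exactly the squaring of the overshoot, and we identify the regularity at which a time-invariant contracting system stops paying it. Third, both answers change in discrete time. Table 1 collects the results, and Section 2.3 relates them to earlier work.

| | compact convex input set | input set $\mathbb R^m$ |
|---|---|---|
| continuous time | $(b,k^2)$, but not $(b,K)$ with $K<k^2$ | no pair $(a,K)$ |
| discrete time | $(a,k)$ for all $a>b$, but no pair $(b,K)$ | $(kb,1)$, but not $(a,K)$ with $a<kb$ |

*Table 1. Pairs (rate, overshoot) for which a continuous certificate is guaranteed, over all systems with rate $b$ and overshoot $k>1$. The continuous-time examples have $b<0$. In discrete time, the rate is a growth factor.*

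*Notation:* The state norm and its induced matrix norm are written $\|\cdot\|$, and the input norm is $\|\cdot\|_{\mathcal U}$. The Euclidean norm and its induced norm are written $|\cdot|$. Partial derivatives are $\mathsf D_x$ and $\mathsf D_u$. A set is *meagre* if it is contained in a countable union of closed nowhere dense sets.

## 2 Continuity of Contraction Certificates

### 2.1 Variational Systems and Certificates

We study the system
$$\dot x=f(t,x,u),\qquad x\in\mathbb R^n,\quad u(t)\in U, \tag{1}$$
where $U\subset\mathbb R^m$ is nonempty, closed and convex, and inputs are piecewise continuous. The following assumption is in force whenever time is continuous.

**Assumption 1 (Regularity).** The maps $f$, $\mathsf D_xf$ and $\mathsf D_uf$ are continuous in $(t,x,u)$. ◁

The solution is $\phi(t,t_0,x_0,u)$, and $\Phi:=\mathsf D_{x_0}\phi$ is the transition matrix of the variational system. We say that (1) has *property* $\mathrm P(b,k)$ if all solutions exist for all $t\ge t_0$ and satisfy
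$$\|\Phi(t,t_0,x_0,u)\|\le k\,e^{b(t-t_0)}. \tag{2}$$
The incremental ISS-type estimate of [5] is
$$\|\phi(t,t_0,y_0,v)-\phi(t,t_0,x_0,u)\|\le ke^{b(t-t_0)}\|y_0-x_0\|+k\ell\int_{t_0}^te^{b(t-\tau)}\|v(\tau)-u(\tau)\|_{\mathcal U}\,d\tau. \tag{3}$$

For triples $p=(t_0,x_0,\delta x_0)$ and $q=(t,x,\delta x)$, write $p\preceq q$ if $t\ge t_0$ and some input gives $x=\phi(t,t_0,x_0,u)$ and $\delta x=\Phi(t,t_0,x_0,u)\delta x_0$. This relation is reflexive and transitive.

**Definition 1 (Certificate).** Let $a\in\mathbb R$ and $K\ge1$. A function $V(t,x,\delta x)$ is an *$(a,K)$-certificate* if
$$\|\delta x\|\le V(t,x,\delta x)\le K\|\delta x\|, \tag{4a}$$
$$V(q)\le e^{a(t-t_0)}V(p)\quad\text{whenever }p\preceq q. \tag{4b}$$
It is *continuous over* $(t,x)$ if it is jointly continuous at $(t,x,\delta x)$ for every $\delta x$. ◁

As in [5], a certificate may depend on time but not on the input, and it need not be homogeneous or convex. For lower semicontinuous $V$, (4b) is equivalent to the Dini-derivative inequality used there.

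We use three facts from the main theorem of [5] and the proofs in that paper.

- For $U=\mathbb R^m$, (3) implies $\mathrm P(b,k)$. Conversely, $\mathrm P(b,k)$ implies (3) if the induced norm of $\mathsf D_uf$ is everywhere at most $\ell$.
- Under $\mathrm P(b,k)$, a lower semicontinuous $(b,k)$-certificate is
$$V_*(t,x,\delta x):=\sup_{h\ge0,\;u}e^{-bh}\|\Phi(t+h,t,x,u)\delta x\|. \tag{5}$$
- Under $\mathrm P(b,k)$, integrating the identity $\partial_\tau\phi(t,\tau,x_0,u)=-\Phi(t,\tau,x_0,u)f(\tau,x_0,u(\tau))$ gives
$$\|\phi(t,t_0,x_0,u)-x_0\|\le k\int_{t_0}^te^{b(t-\tau)}\|f(\tau,x_0,u(\tau))\|\,d\tau. \tag{6}$$

Inputs in [5] are continuous, but this makes no difference. Existence of solutions and (4b) extend to piecewise continuous inputs by concatenation. Since $U$ is convex, (2) and (3) extend by bounded $L^1$ approximation.

Our first two examples rest on the following obstruction.

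**Lemma 1 (Instantaneous Amplification).** *Fix $(t,x)$, a nonzero subspace $L\subset\mathbb R^n$, and $\lambda>1$. Suppose that for each $\xi\in L$ there are $\xi'\in L$ with $|\xi'|\ge\lambda|\xi|$ and sequences $p_j\preceq q_j$ such that*
$$p_j\to(t,x,\xi),\qquad q_j\to(t,x,\xi').$$
*Then no $(a,K)$-certificate, for any $a$ and $K$, is continuous over $(t,x)$.*

*Proof.* If $V$ is continuous over $(t,x)$, then passing to the limit in (4b) gives $V(t,x,\xi')\le V(t,x,\xi)$. Iterating from some $\xi\ne0$ produces an unbounded sequence on which $V(t,x,\cdot)$ is bounded. This contradicts (4a). ∎

### 2.2 Main Results

We begin with unbounded inputs. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$ and consider
$$\dot\zeta=-\bigl(1+|\zeta|^4+(1+\mathrm iM)z^2|\zeta|^2\bigr)\zeta,\qquad \dot z=-z+u. \tag{7}$$

**Theorem 1 (A Polynomial System with No Continuous Certificate).** *Let $U=\mathbb R$, $k>1$ and $\sqrt3<M<\sqrt3\,k$.*

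1. *There is $c>0$ such that, in the state norm $\max\{|\zeta|,c|z|\}$, system (7) satisfies (3) with $b=-1$, overshoot $k$ and $\ell=c$.*
2. *No $(a,K)$-certificate of (7), for any $a\in\mathbb R$ and $K\geq1$, is continuous over any point with $\zeta=0$.*

*Proof.* See Section 4.1. ∎

**Remark 1 (Contraction Metrics).** The proof of Lemma 1 needs from (4a) only that $V(t,x,\delta x)\to\infty$ as $\delta x\to\infty$. Hence (7) has no continuous Riemannian or Finsler metric satisfying (4b). This remains true if the metric is time-varying, has no uniform bounds, and is allowed a positive rate. ◁

Theorem 1 leaves open the possibility of certificates that are continuous away from a small exceptional set. The next result excludes these as well.

**Theorem 2 (Discontinuity Almost Everywhere).** *Let $n\ge2$, $U=\mathbb R$, $k>1$ and $\ell>0$, and use Euclidean norms. Let $S$ be a meagre subset of the unit sphere of $\mathbb R^n$. There is a positive real-analytic function $\sigma$ on $\mathbb R^n\times\mathbb R$ such that*
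$$\dot x=-(1+\sigma(x,u))\,x \tag{8}$$
*has the following properties.*

1. *It satisfies (3) with $b=-1$ and the given $k$ and $\ell$.*
2. *No $(a,K)$-certificate, for any $a$ and $K$, is continuous over any $(t,x)$ with $x\neq0$ and $x/|x|\in S$.*

*In particular, if $S$ is a meagre set of full measure, every certificate is discontinuous over almost every state, at all times.*

*Proof.* See Section 4.2. ∎

**Remark 2 (Meagreness Is Necessary).** For a time-invariant system, $V_*$ is independent of $t$, lower semicontinuous in $x$, and $k$-Lipschitz in $\delta x$. Baire's theorem, applied to a countable dense set of vectors $\delta x$, shows that $V_*$ is continuous over all $x$ outside a meagre set. By the Kuratowski–Ulam theorem, the cone over $S$ is meagre only if $S$ is. Thus the conclusion of Theorem 2 holds for a set $S$ if and only if $S$ is meagre. ◁

We turn to compact input sets, which include systems without inputs.

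**Theorem 3 (Continuity at the Same Rate).** *Let $U$ be compact and convex, and let (1) have property $\mathrm P(b,k)$ with $b\in\mathbb R$ and $k\ge1$. Then there is a continuous, possibly time-varying, $(b,k^2)$-certificate that is a norm in $\delta x$.*

*Proof.* See Section 4.3. ∎

The square is optimal already for scalar systems without inputs. Call $\omega:[0,\infty)\to[0,\infty)$ a *modulus* if it is bounded, continuous, concave and nondecreasing, and vanishes exactly at $0$. A time-invariant system has *class* $C^{1,\omega}$ if, on each bounded set of states, there is $C$ such that
$$\|\mathsf D_xf(x,u)-\mathsf D_xf(y,u)\|\le C\omega(\|x-y\|)\quad\text{for all }u\in U.$$

**Theorem 4 (Optimality of the Square and the Dini Threshold).** *Let $b<0$ and $k>1$, and let $\omega$ be a modulus.*

1. *Suppose $\int_0^1\omega(r)\,dr/r<\infty$. For every time-invariant system of class $C^{1,\omega}$ with compact convex $U$ and property $\mathrm P(b,k)$, the $(b,k)$-certificate $V_*$ is continuous.*
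2. *Suppose $\int_0^1\omega(r)\,dr/r=\infty$. There is a scalar system $\dot x=f(x)$ of class $C^{1,\omega}$ with property $\mathrm P(b,k)$ for which every continuous $(b,K)$-certificate has $K\ge k^2$. Moreover, none of these continuous certificates is both time-invariant and positively homogeneous in $\delta x$.*

*Proof.* See Section 4.4. ∎

For time-invariant contracting systems with compact inputs, the loss is therefore absent for $C^2$ vector fields and present in the $C^1$ class treated in [5]. The last assertion shows that time dependence cannot be removed from Theorem 3.

### 2.3 Comparative Analyses

*Unbounded inputs (Theorems 1 and 2):*

- In [5], possible discontinuity is noted for the particular function (5). Theorems 1 and 2 apply to every certificate, with arbitrary constants.
- The converse theorems [3, Proposition 4] and [4, Theorem 3] give continuous certificates for $C^2$ systems with bounded Jacobian and no inputs.
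- Noncompact disturbance sets are known to obstruct smooth converse Lyapunov theorems [6]. For $\dot x=f(x)+u$ with $U=\mathbb R^n$, uniform contraction metrics must be constant [7]. Theorem 1 shows that a single additive input can exclude continuous metrics altogether, although (3) holds.
- Lemma 1 adapts the classical observation that a continuous Lyapunov function is monotone along prolongations [8]. The number $\sqrt3$ is the known monotonicity threshold for the complex cubic nonlinearity; see [9].

*Compact inputs (Theorems 3 and 4):*

- Exact rates with possibly discontinuous Lyapunov functions are obtained in [10,11] for equilibria and in [5] for contraction. In [5,10], regularity is recovered by weakening the estimate, including its rate. We know of no earlier sharp overshoot bound for continuous certificates at the exact rate.
- Suprema over the future and infima over the past are both classical constructions [12]. Theorem 3 composes them across a space-time cutoff, which also handles solutions that escape in backward time.
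- Continuous time-invariant extremal norms for cocycles can fail to exist, and they do exist under suitable Hölder hypotheses; see [13]. Item 1 of Theorem 4 is the standard bounded-distortion argument. The system in item 2 is in the spirit of Sternberg's $C^1$ contraction with no $C^1$ linearization [14]. Our addition is the bound $K\ge k^2$, which holds for time-varying certificates and matches Theorem 3.

## 3 Discrete-Time Case

Consider $x(t+1)=f(t,x(t),u(t))$ with $t\in\mathbb Z$, where each $f(t,\cdot,\cdot)$ is $C^1$. For growth factors $a,b>0$, define $\mathrm P(b,k)$ and $(a,K)$-certificates by replacing the exponentials in (2) and (4b) with $b^{t-t_0}$ and $a^{t-t_0}$. As in [5], the counterpart of (3) has the right-hand side
$$kb^{t-t_0}\|y_0-x_0\|+k\ell\sum_{\tau=t_0}^{t-1}b^{t-\tau-1}\|v(\tau)-u(\tau)\|_{\mathcal U}.$$

**Theorem 5 (The Price of Continuity in Discrete Time).** *Let $b>0$, $k>1$ and $\ell>0$.*

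1. *(Unbounded inputs) Under $\mathrm P(b,k)$, the norm $\|\delta x\|$ is a $(kb,1)$-certificate. There is a smooth, time-invariant, scalar system with $U=\mathbb R$ that satisfies the counterpart of (3), and for which every continuous $(a,K)$-certificate has $a\ge kb$. All its solutions vanish after two steps.*
2. *(Compact inputs) Under $\mathrm P(b,k)$ with compact $U$, there is a continuous $(a,k)$-certificate for each $a>b$. There is a smooth, time-varying, planar system without inputs that has property $\mathrm P(b,k)$ in the maximum norm and has no continuous $(b,K)$-certificate for any $K$.*

*Proof.* See Section 4.5. ∎

By item 1, continuous certificates are in the worst case no better than the norm of the Jacobian. The closest earlier example that we know is [15, Example 5.19], an infinite family of maps on a cone whose joint spectral radius cannot be approximated by continuous prenorms. That example concerns functions of the state rather than of the variational system. By item 2, Theorem 3 has no counterpart for general, noninvertible maps.

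## 4 Proofs

### 4.1 Proof of Theorem 1

**Step 1: The estimate (3).** Solutions exist for all forward times because $|\zeta|$ is nonincreasing. Along any solution of the variational system with $\delta u=0$, the quantity $e^t|\delta z|$ is constant. On the invariant line $\zeta=0$, the same holds for $e^t|\delta\zeta|$, so (2) holds there.

Off this line, write $\zeta=re^{\mathrm i\theta}$. Then
$$\dot r=-r-r^5-z^2r^3,\qquad\dot\theta=-Mz^2r^2.$$
The components $\alpha:=\delta r$ and $\beta:=r\,\delta\theta$ satisfy $|\delta\zeta|^2=\alpha^2+\beta^2$ and
$$\begin{aligned}\dot\alpha&=-(1+5r^4+3z^2r^2)\alpha-2zr^3\delta z,\\ \dot\beta&=-(1+r^4+z^2r^2)\beta-2Mz^2r^2\alpha-2Mzr^3\delta z.\end{aligned}$$
Put $N:=(k^2\alpha^2+\beta^2)^{1/2}$, so that $|\delta\zeta|\le N\le k|\delta\zeta|$. We obtain
$$\frac12\frac{d}{dt}N^2=-N^2-r^4(5k^2\alpha^2+\beta^2)-z^2r^2(3k^2\alpha^2+2M\alpha\beta+\beta^2)-2zr^3(k^2\alpha+M\beta)\delta z.$$

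Since $M^2<3k^2$, there is $\gamma\in(0,1]$ with $3k^2\alpha^2+2M\alpha\beta+\beta^2\ge\gamma N^2$ for all $\alpha,\beta$. Also,
$$|k^2\alpha+M\beta|\le\sqrt{k^2+M^2}\,N\le2kN,\qquad 2|z|r^3\le r^4+z^2r^2.$$
With $c:=2k/\gamma$, it follows that
$$\frac12\frac{d}{dt}N^2\le-N^2-\gamma(r^4+z^2r^2)\,N\,(N-c|\delta z|).$$
Thus $e^tN$ is nonincreasing whenever it exceeds the constant $ce^t|\delta z|$. Hence $e^t\max\{N,c|\delta z|\}$ is nonincreasing, which proves $\mathrm P(-1,k)$. The induced norm of $\mathsf D_uf$ is $c$, so item 1 follows.

**Step 2: The limiting dynamics.** Let $\psi_s$, $s\ge0$, be the flow of $g(w):=-(1+\mathrm iM)|w|^2w$ on $\mathbb C$. In real coordinates,
$$\mathsf Dg(1)=-\begin{pmatrix}3&-M\\3M&1\end{pmatrix}.$$
Its symmetric part has determinant $3-M^2<0$ and therefore a positive eigenvalue. Hence $\lambda:=|\mathsf D\psi_T(1)|>1$ for some small $T>0$. Since $g$ commutes with rotations, for each $\xi\in\mathbb C$ there is $w_0$ with $|w_0|=1$ such that $\xi':=\mathsf D\psi_T(w_0)\xi$ has length $\lambda|\xi|$.

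**Step 3: Amplification.** Fix $t_0$, $z_0$ and $\xi$, and take $w_0$ and $\xi'$ from Step 2. For integers $j>|z_0|$, choose $C^1$ functions $\eta_j:[0,T]\to[-1,1]$ such that $\eta_j(0)=\eta_j(T)=z_0/j$ and $\eta_j\to1$ in $L^1$. The input $u=\dot z+z$ realizes $z(t_0+s/j)=j\eta_j(s)$.

Start from $\zeta(t_0)=w_0/\sqrt j$ and set $w_j(s):=\sqrt j\,\zeta(t_0+s/j)$. Then $|w_j|\le1$ and
$$\frac{dw_j}{ds}=\eta_j(s)^2g(w_j)-\bigl(j^{-1}+j^{-3}|w_j|^4\bigr)w_j.$$
Grönwall's inequality, applied to this equation and then to its variational equation, shows that its transition matrix over $[0,T]$ tends to $\mathsf D\psi_T(w_0)$. The same matrix transports $\delta\zeta$ when $\delta z=0$.

The duration $T/j$ tends to zero, and both endpoints of the state trajectory tend to $(0,z_0)$. Lemma 1 with $L=\mathbb C\times\{0\}$ proves item 2. ∎

### 4.2 Proof of Theorem 2

We use Whitney's approximation theorem [16, Lemma 6] in the following form. If $h$ is smooth on $\mathbb R^d$ and $\eta$ is continuous and positive, there is a real-analytic $\tilde h$ with $|\tilde h-h|+|\nabla\tilde h-\nabla h|<\eta$ everywhere.

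**Step 1: Placement of balls.** Write $S\subset\bigcup_{i\ge1}C_i$, where each $C_i$ is nonempty, closed and nowhere dense in the sphere. Let $\hat C_i:=\{r\theta:r>0,\ \theta\in C_i\}$. Choose a sequence $(x_{ij})_{j\ge1}$ in $\hat C_i$ that has every point of $\hat C_i$ as a subsequential limit.

For each $i$, choose successively closed balls $B_{ij}\not\ni0$, with centers $c_{ij}$ and radii $\rho_{ij}\in(0,1/j]$, such that:

- $|c_{ij}-x_{ij}|\le1/j$;
- the radial projections of $B_{i1},B_{i2},\dots$ onto the sphere are disjoint from $C_i$ and from one another.

This is possible because the earlier projections form a closed set disjoint from $C_i$. They therefore miss a neighborhood of the direction of $x_{ij}$, and directions outside the closed set $C_i$ are dense in that neighborhood.

For each $i$, every ray from the origin meets at most one of the balls $B_{ij}$.

**Step 2: The vector field.** Take smooth $\psi_{ij}:\mathbb R^n\to[0,1]$, supported in $B_{ij}$, with $\psi_{ij}(c_{ij})=1$ and $|\nabla\psi_{ij}|\le2/\rho_{ij}$.

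Take smooth $\beta_{ij}:\mathbb R\to[0,1]$ whose supports are compact, pairwise disjoint and locally finite. By making the supports long enough, we arrange that $\beta_{ij}(u_{ij})=1$ for some $u_{ij}$ and that $|\beta_{ij}'|\le1/(1+|c_{ij}|)$. Local finiteness gives $|u_{ij}|\to\infty$ as $j\to\infty$.

With $\varepsilon:=\min\{(\ln k)/6,\ \ell/2\}$, define the smooth function
$$\sigma_0(x,u):=\varepsilon e^{-|x|^2}+\varepsilon\sum_{i,j}2^{-i}\beta_{ij}(u)\psi_{ij}(x).$$
Let $\sigma$ be real-analytic with
$$|\sigma-\sigma_0|+|\nabla(\sigma-\sigma_0)|<\varepsilon e^{-|x|^2-u^2}. \tag{9}$$
Then $\sigma>0$ and $|\mathsf D_uf|=|x|\,|\partial_u\sigma|\le2\varepsilon\le\ell$.

**Step 3: The estimate (3).** For all $u$,
$$|\nabla_x\sigma(x,u)|\le\Gamma(x):=\varepsilon(1+2|x|)e^{-|x|^2}+\varepsilon\sum_{i,j}2^{-i}|\nabla\psi_{ij}(x)|.$$
The integral of $|\nabla\psi_{ij}|$ along a ray is at most $4$. By Step 1, for every unit vector $\theta$,
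$$\int_0^\infty\Gamma(r\theta)\,dr\le2\varepsilon+4\varepsilon\le\ln k.$$

A nonzero solution of (8) has the form $x(t)=r(t)\theta$ with $\dot r\le-r$, so it exists for all forward times. Its variational equation is $\dot{\delta x}=-(1+\sigma)\delta x-x\langle\nabla_x\sigma,\delta x\rangle$. Hence, for $\delta x\ne0$,
$$\frac d{dt}\ln|\delta x|\le-1+r\,\Gamma(r\theta)\le-1-\dot r\,\Gamma(r\theta).$$
Integration gives (2) with $b=-1$. Along $x\equiv0$, (2) is immediate. Together with Step 2, this proves item 1.

**Step 4: Amplification.** Fix $t$ and $x\in\hat C_i$, and pass to a subsequence of indices $j$ along which $c_{ij}\to x$. Apply the constant input $u_{ij}$, starting at time $t$ from the boundary point
$$c_{ij}':=(1+\rho_{ij}/|c_{ij}|)\,c_{ij}$$
of $B_{ij}$. The solution reaches $c_{ij}$ after a time at most $\rho_{ij}/|c_{ij}|$, which tends to zero.

Since the input is constant, the transition matrix maps $f(c'_{ij},u_{ij})$ to $f(c_{ij},u_{ij})$. By (9), with $s:=1+\varepsilon e^{-|x|^2}$,
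$$f(c_{ij}',u_{ij})\to-sx,\qquad f(c_{ij},u_{ij})\to-(s+2^{-i}\varepsilon)x.$$
By linearity of the variational equation, Lemma 1 applies with $L=\mathbb Rx$ and $\lambda=1+2^{-i}\varepsilon/s$. ∎

### 4.3 Proof of Theorem 3

For $p=(t,x,\delta x)$, put $Q(p):=e^{-bt}\|\delta x\|$. Then (2) reads
$$p\preceq q\ \Longrightarrow\ Q(q)\le kQ(p). \tag{10}$$
We construct a continuous function $H$ that is nonincreasing with respect to $\preceq$ and satisfies $Q\le H\le k^2Q$. Then $V:=e^{bt}H$ is a continuous $(b,k^2)$-certificate.

For $h$ of either sign, write
$$\Psi^u_h(p):=\bigl(t+h,\ \phi(t+h,t,x,u),\ \Phi(t+h,t,x,u)\delta x\bigr)$$
whenever the solution exists. We use continuous dependence in the following form.

> **(CD)** Let $p_j$ and $p'_j$ converge to the same limit. Suppose that the $(t,x)$-components of the arcs from $p_j$ to $\Psi^{u_j}_{h_j}(p_j)$ lie in one compact set. Then $\Psi^{u_j}_{h_j}(p_j')$ exists for large $j$, both image sequences are bounded, and their difference tends to zero.

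This follows from Grönwall's inequality. Indeed, $U$ is compact, so $f$ and $\mathsf D_xf$ are bounded and uniformly continuous on the product of $U$ with a compact neighborhood of that set.

**Step 1: A cutoff beyond which every solution eventually stays.** By (6) and compactness of $U$, there is a continuous $\rho:[0,\infty)\to[0,\infty)$ such that, for all inputs,
$$\|\phi(s,t,x,u)\|\le\rho(s)\quad\text{whenever }|t|\le s\text{ and }\|x\|\le s.$$
Let $\Omega:=\{(t,x):t>0,\ \|x\|<\rho(t)+1\}$. This set is open, and $\Omega\cap\{t\le T\}$ is bounded for each $T$.

Choose a continuous function $\chi(t,x)\in[0,1]$ that equals $1$ outside $\Omega$ and $0$ on $\{t\ge1,\ \|x\|\le\rho(t)\}$. We apply $\chi$ and membership in $\Omega$ to triples through their first two components.

**Step 2: Supremum over the future.** Define
$$G(p):=\sup_{q\succeq p}\chi(q)Q(q),\qquad N:=\max\{G,Q\}.$$
By (10), $Q\le N\le kQ$.

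Let $T\ge1$, $|t|\le T$ and $\|x\|\le T$. Then $\chi$ vanishes along every solution from $(t,x)$ from time $T$ onward. Hence
$$G(p)=\sup\{(\chi Q)(\Psi_h^u(p)):0\le h\le2T,\ u\text{ an input}\}.$$
By (6), the $(t,x)$-components of these arcs lie in one compact set. Thus (CD) shows that $G$ and $N$ are continuous.

The function $G$ is nonincreasing with respect to $\preceq$, and $N=G$ outside $\Omega$. Consequently,
$$p\preceq q,\quad q\notin\Omega\quad\Longrightarrow\quad N(q)=G(q)\le G(p)\le N(p). \tag{11}$$

**Step 3: Infimum over the past.** Define
$$H(q):=k\inf_{p\preceq q}N(p).$$
By transitivity, $H$ is nonincreasing. Taking $p=q$ gives $H\le k^2Q$. For $p\preceq q$, (10) gives $kN(p)\ge kQ(p)\ge Q(q)$, so $H\ge Q$.

To prove continuity, let $q_j$ and $q_j'$ tend to $q$. Choose $p_j\preceq q_j$ with $kN(p_j)\le H(q_j)+1/j$. If the arc from $p_j$ to $q_j$ has points outside $\Omega$, replace $p_j$ by the last such point. By (11), this does not increase $N(p_j)$.

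Each arc is now either the single point $q_j$ or contained in $\overline\Omega$, and the final times are bounded. The $(t,x)$-components of the arcs therefore lie in one compact set. Applying (CD) backward in time gives $p_j'\preceq q_j'$ such that $p_j$ and $p_j'$ are bounded and $p_j'-p_j\to0$. Thus
$$H(q_j')\le kN(p_j')=kN(p_j)+o(1)\le H(q_j)+o(1).$$
Taking first $q_j\equiv q$ and then $q_j'\equiv q$ proves that $H$ is continuous.

**Step 4: Convexification.** The function $V=e^{bt}H$ is absolutely homogeneous in $\delta x$. Its convex envelope in $\delta x$ is therefore a norm satisfying (4a). The envelope satisfies (4b) because the transition maps are linear.

By continuity on the unit sphere, for each $\epsilon\in(0,1)$ and all $(t',x')$ near $(t,x)$,
$$(1-\epsilon)V(t,x,\cdot)\le V(t',x',\cdot)\le(1+\epsilon)V(t,x,\cdot).$$
These inequalities pass to the envelope, which is therefore continuous. ∎

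### 4.4 Proof of Theorem 4

**(Item 1)** Let $x$ and $y$ range over a bounded set. By (6) and $b<0$, their solutions stay in one bounded set for all inputs. By (2), the solutions with a common input are at distance at most $ke^{bs}\|x-y\|$ at time $s\ge0$.

Let $A_x(s),A_y(s)$ be the Jacobians along these two solutions, and let $\Phi_x,\Phi_y$ be the corresponding transition matrices. Variation of constants gives
$$\Phi_x(t,0)-\Phi_y(t,0)=\int_0^t\Phi_x(t,s)\bigl(A_x(s)-A_y(s)\bigr)\Phi_y(s,0)\,ds.$$
Hence, uniformly in $t\ge0$ and in the input,
$$e^{-bt}\|\Phi_x(t,0)-\Phi_y(t,0)\|\le Ck^2\int_0^\infty\omega\bigl(ke^{bs}\|x-y\|\bigr)ds=\frac{Ck^2}{|b|}\int_0^{k\|x-y\|}\frac{\omega(r)}r\,dr.$$
The right-hand side tends to zero with $\|x-y\|$. Since $V_*$ is time-invariant and $k$-Lipschitz in $\delta x$, it is continuous.

**(Item 2)** After rescaling time, we may take $b=-1$.

**Step 1: The system.** For $y>0$, set
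$$\Theta(y):=\int_y^1\frac{\omega(r)}r\,dr,\qquad h(y):=\int_0^yk^{\sin^2\Theta(r)}\,dr.$$
Set $h(y):=y$ for $y\le0$. Then $h$ is a homeomorphism of $\mathbb R$ with $1\le h'\le k$ away from $0$.

Define $f(h(y)):=-yh'(y)$ for $y\ne0$, and $f(0):=0$. Then $f$ is continuous, $f(x)=-x$ for $x\le0$, and
$$f'(h(y))=-1+(\ln k)R(y),\qquad R(y):=\omega(y)\sin2\Theta(y),\qquad y>0.$$
Since $|R|\le\omega$, the function $f$ is $C^1$.

For $y,d>0$, monotonicity and concavity of $\omega$ give $\omega(y+d)-\omega(y)\le\omega(d)$ and $\omega(y)\min\{1,d/y\}\le\omega(d)$. With $\bar\omega:=\sup\omega$, we have $|\Theta(y+d)-\Theta(y)|\le\bar\omega d/y$. Therefore
$$|R(y+d)-R(y)|\le\omega(d)+2\omega(y)\min\{1,\bar\omega d/y\}\le(3+2\bar\omega)\,\omega(d).$$
Pairs on opposite sides of $0$ are covered by $|R|\le\omega$. As $h^{-1}$ is $1$-Lipschitz, the system has class $C^{1,\omega}$.

The flow is $\phi(t,0,h(y))=h(e^{-t}y)$. Its derivative with respect to the initial state is $e^{-t}h'(e^{-t}y)/h'(y)$ for $y>0$, and $e^{-t}$ for $y\le0$. This proves $\mathrm P(-1,k)$.

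**Step 2: The lower bound.** Because the integral of $\omega(r)/r$ diverges, there are $y_j\downarrow0$ with $\Theta(y_j)=j\pi/2$. Put $x_j:=h(y_j)$ and $\tau_j:=\ln(y_j/y_{j+1})$. For even $j$, we have $h'(y_j)=1$ and $h'(y_{j+1})=k$. Hence, for all $t$ and $\xi$,
$$(t,x_j,\xi)\preceq(t+\tau_j,\ x_{j+1},\ ke^{-\tau_j}\xi). \tag{12}$$

Let $V$ be a continuous $(-1,K)$-certificate. Apply (4a) and (4b) to (12), first with $(t,\xi)=(0,1)$ and then with $(t,\xi)=(-\tau_j,e^{\tau_j}/k)$. This gives
$$V(0,x_j,1)\ge k,\qquad V(0,x_{j+1},1)\le K/k.$$
Both left-hand sides tend to $V(0,0,1)$, so $K\ge k^2$.

If $V$ were also time-invariant and positively homogeneous, (12) would give $kV(0,x_{j+1},1)\le V(0,x_j,1)$. In the limit, this contradicts $k>1$. ∎

### 4.5 Proof of Theorem 5

**(Item 1)** The first assertion is $\mathrm P(b,k)$ for a single step, iterated.

For the example, take a smooth $\psi:\mathbb R\to[0,\infty)$ supported in $[1,2]$, with $\max|\psi'|=|\psi'(s_0)|=1$ for some $s_0$. Define
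$$f(x,u):=-kb\,\frac{\psi(\Lambda(u)x)}{\Lambda(u)},\qquad\Lambda(u):=C\sqrt{1+u^2}.$$
Then $|\mathsf D_xf|\le kb$. Since $|\Lambda'|/\Lambda^2\le1/C$, we also have
$$|\mathsf D_uf|\le\frac{kb}{C}\max_s|s\psi'(s)-\psi(s)|\le\ell$$
for large $C$. These bounds give the required estimate after one step. Moreover, $f\le0$ everywhere and $f(x,u)=0$ for $x\le0$. All solutions therefore vanish after two steps, and the estimate holds at all later times.

Let $V$ be a continuous $(a,K)$-certificate. Apply the one-step inequality at $x=s_0/\Lambda(u)$ and let $u\to\infty$. Both $x$ and $f(x,u)$ tend to $0$, so
$$V(t+1,0,\kappa\xi)\le aV(t,0,\xi),\qquad\kappa:=-kb\,\psi'(s_0).$$
Iteration gives $(kb)^t\le Ka^t$ for all $t\ge0$. Hence $a\ge kb$.

**(Item 2)** For $a>b$, consider the $(a,k)$-certificate
$$\sup_{h\ge0,\,u}a^{-h}\|\Phi(t+h,t,x,u)\delta x\|.$$
Only the finitely many $h$ with $k(b/a)^h\ge1$ matter in this supremum. Since $U$ is compact, the certificate is continuous. This is the argument of the continuity remark in [5].

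For the example, it suffices to treat $b=1$. Indeed, if $f$ has property $\mathrm P(1,k)$, then $\tilde f(t,x):=b^{t+1}f(t,b^{-t}x)$ has property $\mathrm P(b,k)$. A $(b,K)$-certificate $\tilde V$ of $\tilde f$ gives the $(1,K)$-certificate $b^{-t}\tilde V(t,b^tx,b^t\delta x)$ of $f$.

**Step 1: The system.** Let $\nu(s)$ be the exponent of $2$ in the integer $s\ge1$. Then $\nu(s)<s$, and $\nu$ takes each value $t\ge0$ infinitely often.

Starting with $y_0:=0$, choose inductively distinct reals $y_s$ and nondegenerate compact intervals $I_s$ centered at $y_s$, for $s\ge1$, such that
$$|y_s-y_{\nu(s)}|<1/s,\qquad y_s\notin I_r\ \text{ for }\nu(s)<r<s,\qquad y_0,\dots,y_{s-1}\notin I_s. \tag{13}$$
The second condition can be met because the finitely many closed intervals involved omit $y_{\nu(s)}$.

Let $\lambda:=\sqrt k$, and choose $\varepsilon_s>0$ with $\prod_{s\ge1}(1+\varepsilon_s)\le\lambda$. For a sufficiently short compact interval $J_s\subset I_s$ centered at $y_s$, there is a smooth $c_s:\mathbb R\to\mathbb R$ that equals $y_s$ on $J_s$, equals the identity outside $I_s$, and satisfies $|c_s'|\le1+\varepsilon_s$.

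Take a smooth $\beta_s:\mathbb R\to[0,1]$ supported in $J_s$ with $\beta_s(y_s)=1$. Choose $\eta_s>0$ with $(\lambda-1)\eta_s\max|\beta_s'|\le\varepsilon_s$. For the state $(y,w)$, define
$$f(s,y,w):=\bigl(c_s(y),\ w+(\lambda-1)\beta_s(y)\,\eta_s\sin(w/\eta_s)\bigr),\qquad s\ge1.$$
For $s\le0$, let $f(s,\cdot)$ be the identity.

**Step 2: Property $\mathrm P(1,k)$.** In the maximum norm, the Jacobian at time $s\ge1$ has norm at most $1+\varepsilon_s$ if $y\notin J_s$, and at most $\lambda(1+\varepsilon_s)$ otherwise.

If $y(s)\in J_s$, then (13) gives $y(r)=y_s\notin I_r$ for all $r>s$. The factor $\lambda$ therefore occurs at most once along any solution. Hence every transition matrix has norm at most $\lambda^2=k$.

**Step 3: No continuous certificate.** Suppose that $V$ is a continuous $(1,K)$-certificate. For $t\ge0$, put
$$v_t(\xi):=V\bigl(t+1,(y_t,0),(0,\xi)\bigr).$$
If $\nu(s)=t$, then by (13) the maps at times $t+1,\dots,s-1$ are the identity near $(y_s,0)$. The map at time $s$ fixes this point and multiplies the variation $(0,\xi)$ by $\lambda$. Thus
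$$v_s(\lambda\xi)\le V\bigl(t+1,(y_s,0),(0,\xi)\bigr).$$
As $s\to\infty$ with $\nu(s)=t$, the right-hand side tends to $v_t(\xi)$.

Consequently, if $v_s(\xi)\ge\mu|\xi|$ for all $s$ and $\xi$, then $v_t(\xi)\ge\lambda\mu|\xi|$ for all $t$ and $\xi$. The hypothesis holds with $\mu=1$ by (4a), and hence with $\mu=\lambda^j$ for every $j$. This contradicts $v_t(\xi)\le K|\xi|$. ∎
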